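# The exact price of a bounded loss for early-stopped neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Li and Telgarsky proved that early-stopped gradient descent on shallow ReLU networks is consistent for every bounded binary classification problem, provided the loss is logistic. This work determines what happens when the logistic loss is replaced by another smooth proper loss $\ell$, convex or not. Under mild shape conditions and in every dimension $d\ge4$, the worst-case limiting excess classification error of the best iterate is exactly $\ell(0)/\sup\ell$. This ratio is $1/4$ for the Brier score and about $0.38$ for the usual generalized cross entropy. The lower bound uses one fixed distribution, on which every trained iterate misclassifies the same set. For losses with exponential tails, the distribution can be noiseless and finitely supported, and the training horizon can grow arbitrarily fast along with the width. With the mean absolute error, the network then stays arbitrarily close to chance.

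## 1 Overview and main result

Ji, Li and Telgarsky (2021) showed that a wide shallow ReLU network, trained by gradient descent and stopped early, approaches the Bayes error and the true conditional probabilities on any distribution with bounded inputs. They close by asking about the role of the logistic loss, and single out two of its features: its direct relation to calibration, and a multiplicative error inequality.

The Brier score has versions of both features. Like several losses designed to tolerate label noise, it is also bounded. Boundedness is no obstacle to consistency if the regularized empirical risk is minimized globally. This work measures what it costs gradient descent. There are three contributions.

1. **A lower bound for bounded losses.** One distribution in $\mathbb R^4$ makes every trained iterate misclassify a set of mass nearly $\ell(0)/\sup\ell$, however large the sample and the width. No rate of saturation is assumed.

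2. **A matching upper bound.** No distribution in any dimension is worse. The proof does not use convexity.

3. **Failure on finite noiseless problems.** For the common bounded losses, the same error is approached on finitely many points with deterministic labels, and without early stopping.

### 1.1 Main result: the worst-case error of gradient descent

Let $\mu$ be a Borel distribution of pairs $(x,y)$, where $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. Its marginal is $\mu_x$, and $p_y(x):=\Pr[y=1\mid x]$. Write $\mathbb E$ for expectation under $\mu$ and $\widehat{\mathbb E}$ for the average over $n$ iid examples. The risks are $\mathcal R(f):=\mathbb E\,\ell(yf(x))$ and $\widehat{\mathcal R}(f):=\widehat{\mathbb E}\,\ell(yf(x))$.

The network and the update are those of Ji et al. (2021). With $\tilde x:=(x,1)/\sqrt2$, uniformly random signs $a_j$, and standard Gaussian initial weights,
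$$
f(x;W):=\frac{\rho}{\sqrt m}\sum_{j=1}^m a_j\max\{0,w_j^\top\tilde x\},\qquad
W_{i+1}:=W_i-\frac4{\rho^2}\nabla\widehat{\mathcal R}(W_i),\qquad f_i:=f(\cdot\,;W_i).
$$
A *schedule* assigns to each $n$ a horizon $t$, a width $m$ and a temperature $\rho$ such that, for some $\xi>0$ and all large $n$,
$$
t\ge n^{\xi},\qquad m\ge t^9,\qquad \rho=m^{-1/8}.
$$
It is *early-stopped* if also $t\le n^{1-\xi}$. All schedules in the consistency result of Ji et al. are early-stopped in this sense.

Call a loss *admissible* if $\ell(+\infty)=0$ and its slope $\psi:=-\ell'$ satisfies two conditions.

- **(L1)** $0<\psi\le1$, $\psi$ is $\frac14$-Lipschitz, and $\psi(r)=O(r^{-2})$ as $r\to+\infty$.
- **(L2)** $\psi$ is quasi-concave, and $\psi(r)\le\psi(-r)$ for $r\ge0$.

The numerical constants in (L1) only fix the scale of $\ell$. Call the loss *proper* if
$$
q(r):=\frac{\psi(-r)}{\psi(r)+\psi(-r)}
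$$
is an increasing bijection from $\mathbb R$ to $(0,1)$. The conditional risk is then minimized where $q(f(x))=p_y(x)$, so $q(f)$ is the network's probability estimate (cf. Reid and Williamson, 2010).

Let $\mathcal E_{\rm z}(f)$ be the misclassification rate of $f$ minus the Bayes error, and let $\mathcal E_{\rm c}(f):=\int|q(f)-p_y|\,d\mu_x$ be its calibration error. Finally, set
$$
\beta(\ell):=\frac{\ell(0)}{\ell(-\infty)},
$$
which is zero when $\ell$ is unbounded.

**Theorem 1.1.** *Let $\ell$ be admissible and proper, and fix an early-stopped schedule.*

1. *For every $d$ and every $\mu$, almost surely,*
$$
\limsup_{n\to\infty}\frac1t\sum_{i=1}^t\mathcal E_{\rm z}(f_i)\le\beta(\ell),\qquad
\limsup_{n\to\infty}\frac1t\sum_{i=1}^t\mathcal E_{\rm c}(f_i)\le\beta(\ell).
$$
2. *Let $d\ge4$ and $0<b<\beta(\ell)$. There is a distribution $\mu$, not depending on the schedule and with Bayes error as small as desired, such that almost surely*
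$$
\liminf_{n\to\infty}\ \min_{1\le i\le t}\mathcal E_{\rm z}(f_i)\ge b,\qquad
\liminf_{n\to\infty}\frac1t\sum_{i=1}^t\mathcal E_{\rm c}(f_i)\ge b.
$$

**Remark 1.2.**

1. **(Examples.)** Let $\phi(r):=1/(1+e^{-r})$. The following losses are admissible. All but the last are proper, and the last is covered by Theorem 1.3.

   | Loss | $\ell(r)$ | $\beta(\ell)$ |
   |---|---|---|
   | Logistic | $-\ln\phi(r)$ | $0$ |
   | A nonconvex unbounded loss | $\ln(1-\ln\phi(r))$ | $0$ |
   | Brier score | $(1-\phi(r))^2$ | $1/4$ |
   | Generalized cross entropy, $0<\alpha<1$ | $(1-\phi(r)^\alpha)/\alpha$ | $1-2^{-\alpha}$ |
   | Mean absolute error | $1-\phi(r)$ | $1/2$ |

   The choice $\alpha=0.7$ of Zhang and Sabuncu (2018) gives $\beta\approx0.384$.

2. **(Choice of iterate.)** The worst-case classification excess is $\beta(\ell)$ for a uniformly random iterate and for the best iterate. By Hoeffding's inequality, it is also $\beta(\ell)$ for an iterate selected on $n$ validation examples. In part 2 all trained iterates are wrong on a common set, so averaging their outputs does not help.

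3. **(What the logistic loss contributes.)** The excess Brier risk is exactly the squared $L_2$ calibration error. The Brier score also satisfies $\ell(-r)/\ell(-s)\le e^{2(r-s)}$ for $r\ge s$. These two features therefore do not give consistency by themselves. The second row of the table shows that convexity is not needed.

4. **(Slow saturation.)** Part 2 applies even when $\psi(-r)\asymp1/(r\ln^2r)$. If instead $\psi(-r)\asymp1/(r\ln r)$, part 1 gives consistency.

### 1.2 Does it help to train longer?

The distribution behind Theorem 1.1 has structure at infinitely many scales, and the horizon there is shorter than $n$. Neither feature is needed if
$$
\lim_{r\to\infty}\frac{\psi(-\Lambda r)}{\psi(r)}=0\qquad\text{for some }\Lambda>1.\tag{1}
$$
This condition forces $\ell$ to be bounded, and it holds for the last three losses in the table.

**Theorem 1.3.** *Let $\ell$ be admissible and satisfy (1), let $d\ge4$, and let $0<b<\beta(\ell)$. There is a finitely supported distribution with deterministic labels such that, under every schedule, almost surely*
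$$
\min_{1\le i\le t}\ \Pr[\operatorname{sgn}f_i(x)\ne y]\ge b\qquad\text{for all large }n.
$$
*No such distribution exists for $b>\beta(\ell)$.*

Thus there is a finite noiseless problem on which training with the logistic loss reaches zero error, while training with the mean absolute error stays above $49\%$.

### 1.3 Related work

**Consistency of gradient descent.** Besides Ji et al. (2021), positive results include Zhang and Yu (2005) for boosting, Kuzborskij and Szepesvári (2021) and Drews and Kohler (2022) for neural regression, and Wu et al. (2025) for overparameterized logistic regression. All use losses that are convex in the prediction. So does the main linearization theorem for classification of Plenk et al. (2026).

Among negative results, Holzmüller and Steinwart (2022) exploit an initialization whose kinks miss the data, and Haas et al. (2023) study estimators that fit label noise. Here the features are universal, and Theorem 1.3 has no noise to fit.

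**Bounded losses.** Convex losses can be defeated by label noise (Long and Servedio, 2010), which motivated the bounded losses of Ghosh et al. (2017) and Zhang and Sabuncu (2018). The latter paper observes experimentally that the mean absolute error underfits. Classification calibration (Bartlett et al., 2006) and consistency with universal kernels (Steinwart, 2005) allow nonconvex losses, but concern global minimization. See Majumdar et al. (2026) for recent work on the consistency of robust neural classifiers.

**Saturation in linear models.** The closest predecessors of the lower bound concern a single neuron. Brady et al. (1989) showed that gradient descent with a saturating loss can fail on separable data. Auer et al. (1995) produced many local minima by placing examples at widely separated scales, and the construction here borrows that use of scales. It must additionally defeat a model that can fit every labeling, follow the dynamics from initialization, survive sampling error over unbounded horizons, and reach the optimal constant.

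The upper bound starts from the distance-to-a-comparator argument used for single neurons (Kakade et al., 2011; Frei et al., 2020) and by Ji et al. (2021).

### 1.4 Further notation and technical background

By (L2),
$$
\psi(s)\ge\psi(r)\qquad\text{whenever }|s|\le r.\tag{2}
$$
If $\ell$ is bounded, then $\psi$ is integrable, so $\psi(-r)$ is nonincreasing for large $r$.

The tangent kernel (Jacot et al., 2018) is
$$
K(x,x'):=\langle\tilde x,\tilde x'\rangle\Pr_{v\sim\mathcal N}[v^\top\tilde x\ge0,\ v^\top\tilde x'\ge0]=\langle\tilde x,\tilde x'\rangle\,\frac{\pi-\angle(\tilde x,\tilde x')}{2\pi}.
$$
Let $\mathcal H$ be its reproducing kernel Hilbert space on the unit ball, with norm $\|\cdot\|$, and let $K_x:=K(\cdot,x)$. Then $\|K_x\|^2\le1/2$, and so $\|h\|_\infty\le\|h\|$.

By Ji, Telgarsky and Xian (2020, Theorem 4.3), every continuous function on the ball is a uniform limit of functions $x\mapsto\int\langle U(v),\tilde x\rangle\mathbf 1[v^\top\tilde x\ge0]\,d\mathcal N(v)$ with $U$ bounded. These lie in $\mathcal H$, so $\mathcal H$ is dense in $L_1(\mu_x)$.

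In $\mathcal H$ we have $\nabla\mathcal R(h)=-\mathbb E[\psi(yh)yK_x]$, where $h$ inside an expectation means $h(x)$. The *population path* is
$$
\bar h_0:=0,\qquad\bar h_{i+1}:=\bar h_i-4\nabla\mathcal R(\bar h_i).
$$

Write $x=(x_1,z)$ and $\sigma x:=(-x_1,z)$. Since $K$ is invariant under $\sigma$, the odd and even parts $h^{\rm o}:=(h-h\circ\sigma)/2$ and $h^{\rm e}:=(h+h\circ\sigma)/2$ are orthogonal projections of $h$. Put $K^{\rm o}(x,x'):=(K_{x'})^{\rm o}(x)$. For $d\ge4$, let $S$ be the centered sphere of radius $1/2$ in a three-dimensional subspace of $\mathbb R^{d-1}$, and let $\omega$ be its uniform probability measure.

Positive constants $C,c$ may change from line to line, but never depend on $n$ or on an iteration index. The symbol $\tau_n$ denotes any quantity that is $O(n^{-c})$.

## 2 Discussion and proof sketch of Theorem 1.1

### 2.1 Key technical lemmas

A wide network stays uniformly close to a sequence $h_i\in\mathcal H$ that performs gradient descent up to summable errors (Lemma A.1). The sequence is defined from the network's own loss slopes, which avoids comparing two nonconvex trajectories over a long horizon.

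The lower bound uses two properties of $K^{\rm o}$ (Lemma A.3). It is positive when both arguments lie on the same side of the hyperplane $x_1=0$. After averaging over $S$, it is almost proportional to $x_1x_1'$ near that hyperplane.

### 2.2 Upper bound

A proper conditional risk has a single valley, so its derivative has the same sign as the distance from the minimizer. The comparator argument then shows that a typical iterate, at most inputs, is either nearly calibrated or very large in magnitude. A large prediction with the wrong sign costs nearly $\ell(-\infty)$. The risk starts at $\ell(0)$ and essentially never increases, so such predictions have mass at most $\beta(\ell)$.

### 2.3 Lower bound

To attain this bound, almost all the loss removed from correctly classified points must be spent on pushing other points the wrong way.

First consider a scalar model $u\mapsto ru$. Spread correctly labeled mass $1-b$ and incorrectly labeled mass $b$ uniformly in $\ln u$ over a long interval. As $r$ grows, one scale after another saturates, and the average loss at that scale changes from $\ell(0)$ to $b\,\ell(-\infty)$. This is a decrease exactly when $b<\beta(\ell)$.

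Once all scales have saturated, something must keep pushing. We add correctly labeled mass $\lambda_j$ at $u=2^{-j}$. When $r\approx2^j$, this layer pushes with force about $2^{-j}\lambda_j$, while the misclassified points resist with force about $\psi(-c2^j)$. Summable masses can win because $\sum_j2^j\psi(-2^j)<\infty$, which is equivalent to boundedness of $\ell$ (Lemmas A.4 and A.5).

Next, replace each $u$ by the two spheres $\{\pm\epsilon u\}\times S$, with opposite labels. For small $\epsilon$, the population path behaves like the scalar model at all times (Lemma A.6).

A sample breaks the symmetry, and nonconvexity could amplify the error. We therefore compare the sample path with the population path only up to a fixed time, and then use an invariant (Lemma A.7). The odd part keeps growing, because every correctly labeled example contributes to it with the same sign. The even part stays comparatively small, because by (2) each reflected pair pushes it toward zero. A little label noise on $\{0\}\times S$ holds the decision boundary in place, so that the small layers stay active.

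## 3 Discussion and proof sketch of Theorem 1.3

Under (1), a single inner layer can replace the infinite sequence. If its margins are smaller than those of the misclassified points by a factor $\Lambda$ in magnitude, its force dominates theirs forever.

The invariant does not use rotational symmetry, so $S$ can be replaced by a fine finite subset. On a finite support, every empirical mass is accurate up to a factor $1+o(1)$. Sampling error is then a small fraction of the driving force at every step, however small that force becomes. This removes the upper limit on $t$.

## 4 Concluding remarks and open problems

**Low dimension.** The construction needs $\int\|z-z'\|^{-1}d\omega(z)<\infty$, which is why $S$ is two-dimensional and $d\ge4$. The worst-case error for $d\le3$ is not determined here.

**Feature learning.** Both theorems let the width grow with the horizon, as Ji et al. do. They do not describe a fixed network trained forever. Can moving features release the misclassified set?

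**The last iterate.** The lower bounds cover every trained iterate, while the upper bound covers the average and hence the best one. Does the upper bound also hold for the last iterate, or for the iterate of least empirical risk?

## A Proof of Theorem 1.1 and supporting results

The loss is admissible throughout.

### A.1 Technical preliminaries

The first lemma is a standard lazy-training estimate. Define
$$
h_0:=0,\qquad h_{i+1}:=h_i+4\,\widehat{\mathbb E}[\psi(yf_i)\,yK_x].
$$

**Lemma A.1.** *Under any schedule, almost surely, the following hold for all large $n$.*

1. *$\max_{i\le t}\|f_i-h_i\|_\infty\le\tau_n/t$.*
2. *$h_{i+1}=h_i-4\nabla\widehat{\mathcal R}(h_i)+\zeta_i$, where $\sum_{i<t}\|\zeta_i\|\le\tau_n$.*
3. *$\widehat{\mathcal R}(h_j)\le\widehat{\mathcal R}(h_i)+\tau_n$ for $i\le j\le t$. Moreover, $\sum_{i<t}\|h_{i+1}-h_i\|^2\le C$ and $\max_{i\le t}\|h_i\|\le C\sqrt t$, with $C$ depending only on $\ell$.*
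4. *$\|h_i-\bar h_i\|\le\tau_n$ for each fixed $i$.*

*Proof.* One step moves each $w_j$ by at most $4/(\rho\sqrt m)$, so its total displacement is at most $D:=4tm^{-3/8}$. Call neuron $j$ unstable at $x$ if $|w_{0,j}^\top\tilde x|\le D$. This has probability at most $2D$, since $\|\tilde x\|\ge1/\sqrt2$. A stable neuron never changes its activation at $x$.

Outside an event of probability $Ce^{-c\ln^2m}$, which is summable in $n$, the following hold for all $x,x'$.

- The fraction of neurons unstable at $x$ is at most $2D+C\ln m/\sqrt m$.
- The fraction initially active at both $x$ and $x'$ is within $C\ln m/\sqrt m$ of its mean.
- $|f_0(x)|\le C\rho\ln m$.

The first two follow from the VC inequality for intersections of two halfspaces. For the third, condition on $W_0$ with $\|W_0\|_F^2\le2(d+1)m$, which fails with probability at most $e^{-cm}$. Contraction gives $\mathbb E_a\|f_0\|_\infty\le C\rho$, and McDiarmid's inequality applies with differences $2\rho\|w_{0,j}\|/\sqrt m$.

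A neuron stable at $x$ contributes
$$
\frac4m\,\mathbf 1[w_{0,j}^\top\tilde x\ge0]\ \widehat{\mathbb E}_{x',y'}\big[\psi(y'f_i(x'))\,y'\,\mathbf 1[w_{i,j}^\top\tilde x'\ge0]\,\langle\tilde x,\tilde x'\rangle\big]
$$
to $f_{i+1}(x)-f_i(x)$. An unstable one contributes at most $4/m$ in magnitude. The increments of $f_i$ and $h_i$ therefore differ uniformly by at most $C(D+\ln m/\sqrt m)$. Since $t\le m^{1/9}$,
$$
t\max_{i\le t}\|f_i-h_i\|_\infty\le C\big(tm^{-1/8}\ln m+t^3m^{-3/8}+t^2m^{-1/2}\ln m\big)\le Cm^{-1/72}\ln m .
$$
This proves item 1. Item 2 follows because (L1) gives $\|\zeta_i\|\le\|f_i-h_i\|_\infty$.

On $\mathcal H$, the function $\widehat{\mathcal R}$ is $1$-Lipschitz and $\frac18$-smooth. Hence
$$
\widehat{\mathcal R}(h_{i+1})\le\widehat{\mathcal R}(h_i)-3\|\nabla\widehat{\mathcal R}(h_i)\|^2+\|\zeta_i\|.
$$
Summing, and then applying Cauchy–Schwarz for the norm bound, gives item 3. Finally,
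$$
\|h_{i+1}-\bar h_{i+1}\|\le\tfrac32\|h_i-\bar h_i\|+4\|\nabla\widehat{\mathcal R}(\bar h_i)-\nabla\mathcal R(\bar h_i)\|+\|\zeta_i\|.
$$
The middle norm is the deviation of a mean of bounded iid Hilbert space vectors. By McDiarmid's inequality and Borel–Cantelli, it is eventually at most $n^{-1/3}$. Induction gives item 4. ∎

From now on let $M:=\ln^3n$, and let $[r]_M$ denote $r$ clipped to $[-M,M]$.

**Lemma A.2.** *Let the schedule be early-stopped. For each $n$, fix at most $n$ functions $\Phi(x,y,r,r')$, each $CM$-Lipschitz in $(r,r')$ and satisfying $|\Phi(x,y,0,0)|\le CM$. Almost surely, for all large $n$ and each of these functions,*
$$
\sup_{\|h\|\le C\sqrt t}\big|(\widehat{\mathbb E}-\mathbb E)\,\Phi(x,y,h(x),h(\sigma x))\big|\le\tau_n .
$$

*Proof.* Maurer's (2016) inequality states that $\mathbb E\sup_v\sum_k\varepsilon_k\Phi_k(v_k)\le\sqrt2L\,\mathbb E\sup_v\sum_{k,l}\varepsilon_{kl}v_{k,l}$ for $L$-Lipschitz functions $\Phi_k$ and independent random signs. Together with symmetrization and the Rademacher bound for a Hilbert ball, it bounds the expected supremum by $CM\sqrt{t/n}$. The functions are bounded by $CM\sqrt t$. McDiarmid's inequality therefore gives the bound $CM\sqrt{t\ln n/n}$, with failure probability $n^{-3}$ for each $\Phi$. Conclude by Borel–Cantelli and $t\le n^{1-\xi}$. ∎

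The next lemma uses Newton's formula for the potential of a sphere:
$$
\int\|z-z'\|^{-1}d\omega(z)=2\qquad(z'\in S).\tag{3}
$$

**Lemma A.3.** *Let $d\ge4$, $u,u'\in[0,1/2]$ and $z,z'\in S$. The following hold with constants depending only on $d$.*

1. *$uu'/8\le K^{\rm o}((u,z),(u',z'))\le C\min\{u,\ u',\ uu'/\|z-z'\|\}$.*
2. *The average $\bar K(u,u'):=\int K^{\rm o}((u,z),(u',z'))\,d\omega(z')$ does not depend on $z$. As $u,u'\downarrow0$, the ratio $\bar K(u,u')/(uu')$ tends to a finite limit $k_0\ge1/8$.*
3. *$\int|h(u,z)-h(0,z)|\,d\omega(z)\le Cu\|h\|$ for every $h\in\mathcal H$.*

*Proof.* All inner products $\langle\tilde x,\tilde x'\rangle$ are nonnegative, so all angles are at most $\pi/2$. With the two norms held fixed, $K$ therefore has derivative at least $1/4$ in the inner product. Reflecting $(u,z)$ lowers the inner product by $uu'$. This gives the lower bound in item 1.

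The map $e(x):=\tilde x/\|\tilde x\|$ is smooth and bi-Lipschitz on the ball. The angle equals $2\arcsin(\|e(x)-e(x')\|/2)$, where the argument is at most $1/\sqrt2$. The Euclidean norm has Hessian of size $1/\|v\|$ at $v\neq0$. Thus $K$ is Lipschitz, is smooth off the diagonal, and satisfies
$$
|\partial_{x_1}\partial_{x_1'}K(x,x')|\le C/\|x-x'\|.\tag{4}
$$
Lipschitz continuity gives the bounds $Cu$ and $Cu'$. For $z\ne z'$,
$$
K^{\rm o}((u,z),(u',z'))=\frac14\int_{-u}^u\int_{-u'}^{u'}\partial_{x_1}\partial_{x_1'}K((v,z),(v',z'))\,dv'\,dv,
$$
which completes item 1. Item 2 follows from this identity, rotational invariance, and dominated convergence using (3) and (4).

For item 3, let $s(z)$ be the sign of $h(u,z)-h(0,z)$. The integral equals $\langle h,g\rangle$, where $g:=\int s(z)(K_{(u,z)}-K_{(0,z)})\,d\omega(z)$. By (3) and (4),
$$
\|g\|^2\le\iint\frac{Cu^2}{\|z-z'\|}\,d\omega(z)\,d\omega(z')=2Cu^2.\qquad∎
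$$

### A.2 Proof of the upper bound

*Proof of Theorem 1.1, part 1.* Let $f^*:=q^{-1}(p_y)\in[-\infty,\infty]$. Fix an integer $G\ge2$, and choose $g\in\mathcal H$ within $1/G$ of $[f^*]_G$ in $L_1(\mu_x)$. Expanding $\|h_{i+1}-g\|^2$, summing, and applying Lemma A.1 gives
$$
8\sum_{i<t}\langle\nabla\widehat{\mathcal R}(h_i),h_i-g\rangle\le\|g\|^2+2\sum_{i<t}\langle\zeta_i,h_i-g\rangle+\sum_{i<t}\|h_{i+1}-h_i\|^2=O(\sqrt t).
$$

The $i$th inner product on the left is $\widehat{\mathbb E}[\psi(yh_i)(yg-yh_i)]$. Suppose $M\ge2\|g\|_\infty$, and clip the second factor to $[-M,M]$. This increases the integrand only if $yh_i>M/2$. The increase is then at most $2yh_i\psi(yh_i)=O(1/M)$, by (L1).

Lemma A.2 now lets us replace $\widehat{\mathbb E}$ by $\mathbb E$. Replacing $g$ by $[f^*]_G$ then costs at most $1/G$. After conditioning on $x$, we obtain
$$
\limsup_n\frac1t\sum_{i<t}\int J(x,h_i(x))\,d\mu_x\le\frac1G,
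$$
where
$$
J(x,r):=\big(\psi(r)+\psi(-r)\big)\,\big(q(r)-p_y(x)\big)\,\big[r-[f^*(x)]_G\big]_M .
$$

The factor $q(r)-p_y$ has the sign of $r-f^*$. So $J<0$ only if $G<r<f^*$ or $f^*<r<-G$. In those cases $J\ge-|r|\psi(|r|)\ge-C/G$, with $C$ depending only on $\ell$.

Now fix $N\ge1$ and $\gamma>0$, and take $G\ge N+1$. Suppose $|r|\le N$ and $|q(r)-p_y|\ge\gamma$. Then $J\ge c(N,\gamma)>0$, independently of $G$. When $|f^*|\le G$, this follows from uniform continuity of $q$. When $|f^*|>G$, the last factor of $J$ has the correct sign and magnitude at least one.

Letting $G\to\infty$, and then $\gamma\to0$ along a sequence, gives
$$
\frac1t\sum_{i<t}\int_{|h_i|\le N}|q(h_i)-p_y|\,d\mu_x\longrightarrow0\qquad\text{almost surely}.\tag{5}
$$
By Lemma A.1, the same holds with $q(f_i)$ in place of $q(h_i)$.

Lemmas A.1 and A.2 also give
$$
\ell(-N)\Pr[yh_i<-N]\le\mathcal R(h_i)\le\ell(0)+\tau_n.\tag{6}
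$$
The excess $\mathcal E_{\rm z}(f_i)$ is the integral of $|2p_y-1|$ over the inputs where $f_i$ disagrees with the Bayes rule. At such inputs, $|2p_y-1|\le2|q(f_i)-p_y|$. If moreover $|h_i|>N$, then $|2p_y-1|\le\Pr[yh_i<-N\mid x]$. Therefore
$$
\mathcal E_{\rm z}(f_i)\le2\int_{|h_i|\le N}|q(f_i)-p_y|\,d\mu_x+\Pr[yh_i<-N].
$$
Similarly, using $q(-r)=1-q(r)$,
$$
\mathcal E_{\rm c}(f_i)\le\int_{|h_i|\le N}|q(f_i)-p_y|\,d\mu_x+q(1-N)+\Pr[yh_i<-N].
$$
Average over $i$, apply (5) and (6), and let $N\to\infty$. Shifting the range of $i$ by one changes each average by at most $1/t$. ∎

If $p_y\in\{0,1\}$, the bound on $\mathcal E_{\rm z}$ does not need properness. Take $f^*=\pm\infty$ according to the label. The proof then uses only that $q$ is continuous, that $0<q<1$, and that $r(q(r)-1/2)\ge0$. These hold for every admissible loss.

### A.3 Construction of the distribution

Assume from now on that $\ell$ is bounded and $0<b<\beta(\ell)$. For a finite measure $\chi$ on $(0,1]$, define
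$$
F_\chi(r):=\int u\,\psi(ru)\,d\chi(u).
$$
Call $\chi$ an *$s$-driver* if $\psi(-sr)=o(F_\chi(r))$ as $r\to\infty$. A positive multiple of an $s$-driver is again one. Under (1), a point mass at any $u\le\min\{1,s/\Lambda\}$ is an $s$-driver, by (2).

**Lemma A.4.** *There is a summable sequence $\lambda_j\ge j^{-2}$ such that $\psi(-s2^j)=o(2^{-j}\lambda_j)$ for every $s>0$. The measure $\chi_\infty:=\sum_{j\ge1}\lambda_j\delta_{2^{-j}}$ is an $s$-driver for every $s>0$.*

*Proof.* The function $\psi(-r)$ is integrable and eventually nonincreasing. Hence $b_{k,j}:=2^j\psi(-2^{j-k})$ has a finite sum $B_k$ over $j\ge1$, for each $k\ge1$. The sequence $j^{-2}+\sum_k2^{-k}b_{k,j}/B_k$ is summable. Multiply it by factors that are at least one and tend to infinity slowly enough to preserve summability. The result $\lambda_j$ works for $s=2^{-k}$, and hence for every $s$ by monotonicity.

For the last claim, put $j=\lceil\log_2r\rceil$. For large $r$, we have $F_{\chi_\infty}(r)\ge2^{-j}\lambda_j\psi(1)$ and $\psi(-sr)\le\psi(-s2^{j-1})$. ∎

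**Lemma A.5.** *There are $\gamma\in(0,1/2]$ and measures $\nu_0,\nu_B$ on $(0,1]$ with the following properties.*

1. *$\nu_B$ has mass $b$ and finite support, and this support contains no power of two. The measure $\nu_0$ has mass less than $1-b$ and gives no mass to the support of $\nu_B$.*
2. *If $r\ge0$, and measurable functions $g_1,g_2$ satisfy $|g_k(u)-ru|\le\gamma ru$, then*
$$
\int u\,\psi(-g_1(u))\,d\nu_B(u)\le(1-\gamma)\int u\,\psi(g_2(u))\,d\nu_0(u).\tag{7}
$$

*Under (1), $\nu_0$ can be taken finitely supported.*

*Proof.* **Choice of measures.** Put $H:=\ell(-\infty)-\ell(0)$. Since $b<\beta(\ell)$, there is $a<1-b$ with $a\ell(0)>bH$. Let $\eta:=(1-b-a)/4$. Take a $1$-driver $\chi$ of mass $\eta$, and $r_0>0$ such that $\psi(-r)\le F_\chi(r)$ for $r\ge r_0$. Choose $V>0$ so large that
$$
a\,\psi(1)\big(e^{-V/2}-e^{-2V}\big)>be^{-V},\qquad
a\big(\ell(r_0e^{-V})-\ell(e^{V/2})\big)>bH.\tag{8}
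$$
Then take $L\ge2aV/\eta$ and put $u_0:=e^{-L-V}$. Define four measures:

- $\nu_B$ has density $b/(Lu)$ on $[u_0,e^{-V}]$;
- $\nu_1$ has density $a/(Lu)$ on $[u_0e^{-V},1]$;
- $\nu_2$ is the image of $\nu_B\otimes\chi$ under multiplication;
- $\nu_3$ is a $(u_0/4)$-driver of mass $\eta$.

The sum $\nu_0:=\nu_1+\nu_2+\nu_3$ has mass at most $a+3\eta<1-b$.

**Linear functions.** We claim that
$$
\int u\,\psi(-ru)\,d\nu_B<F_{\nu_0}(r)\qquad\text{for all }r\ge0.\tag{9}
$$
The part of the integral with $ru\ge r_0$ is at most $\int uF_\chi(ru)\,d\nu_B=F_{\nu_2}(r)$. Call the remaining part $I(r)$. It suffices to show $I(r)<F_{\nu_1}(r)$, and there are three cases.

- If $r\le e^{V/2}$, then $I(r)\le be^{-V}/L$, while $F_{\nu_1}(r)\ge a\psi(1)(e^{-V/2}-e^{-2V})/L$. Apply (8).
- If $e^{V/2}<r<r_0/u_0$, then $I(r)\le bH/(Lr)$, while $F_{\nu_1}(r)=a\big(\ell(ru_0e^{-V})-\ell(r)\big)/(Lr)$. Apply (8) again.
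- If $r\ge r_0/u_0$, then $I(r)=0$.

**Nearly linear functions.** For $\gamma\le1/2$, we have $ru/2\le g_k(u)\le2ru$. So for all $r$ above some $r_1$ that does not depend on $\gamma$,
$$
\int u\,\psi(-g_1)\,d\nu_B\le\psi(-ru_0/2)\le\tfrac12F_{\nu_3}(2r)\le(1-\gamma)\int u\,\psi(g_2)\,d\nu_0 .
$$
On $[0,r_1]$, inequality (9) has a positive gap by continuity. Each side of (7) is within $O(\gamma)$ of the corresponding side of (9) there. Thus (7) holds for small $\gamma$.

**Separating the supports.** Choose $\varrho=2^{-1/(2k)}$, with $k$ a positive integer, such that $\varrho^2\ge1-\gamma/4$. Round the points of $\nu_0$ down to even powers of $\varrho$, and those of $\nu_B$ down to odd powers. This gives item 1.

Rounding multiplies each $u$ by a factor in $[1-\gamma/4,1]$. A function with tolerance $\gamma/4$, composed with either rounding, has tolerance at most $\gamma$. Since $(1-\gamma)/(1-\gamma/4)\le1-\gamma/4$, the rounded measures satisfy item 2 with $\gamma/4$ in place of $\gamma$.

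Under (1), take $\chi$ and $\nu_3$ to be point masses. Then $\nu_0$ is supported away from zero, so its rounding has finite support. ∎

Fix these objects. By Lemma A.3, we can choose $\epsilon\in(0,1/2]$ so that
$$
\big|\bar K(u,u')/(k_0uu')-1\big|\le\gamma^2/2\qquad\text{for }u,u'\in(0,\epsilon].\tag{10}
$$
Set
$$
\kappa:=\gamma/16,\qquad u_B:=\epsilon\min\operatorname{supp}\nu_B,\qquad\kappa_B:=\kappa u_B/4 .
$$

Let $\nu_A\ge\nu_0$ be any measure on $(0,1]$ that has mass $1-b-w$, with $w\ge0$, and gives no mass to the support of $\nu_B$. Draw $z\sim\omega$ and an independent uniform sign $s$. The distribution $\mu[\nu_A]$ has three parts.

| Part | Weight | Input $x$ | Label $y$ |
|---|---|---|---|
| $A$ | $d\nu_A(u)$ | $(s\epsilon u,z)$ | $s$ |
| $B$ | $d\nu_B(u)$ | $(s\epsilon u,z)$ | $-s$ |
| $Z$ | $w$ | $(0,z)$ | $s$ |

The parts occupy disjoint sets of inputs. Labels are deterministic on $A\cup B$, so the Bayes error is $w/2$. The distribution is invariant under $(x,y)\mapsto(\sigma x,-y)$.

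For its population path, define
$$
\bar\theta_i:=4\sum_{k<i}\mathbb E\big[\mathbf 1_A\,|x_1|\,\psi(y\bar h_k)\big].
$$

**Lemma A.6.** *Each $\bar h_i$ is odd, $\bar\theta_1>0$, and $\bar\theta_i\uparrow\infty$. For $u\in[0,\epsilon]$ and $z\in S$,*
$$
\kappa\,\bar\theta_i\,u\le\bar h_i(u,z)\le2k_0\,\bar\theta_i\,u .
$$

*Proof.* By the symmetries of $K$ and $\mu[\nu_A]$, each $\bar h_i$ is odd, and $g_i(u):=\bar h_i(\epsilon u,z)$ does not depend on $z\in S$. The update reads
$$
g_{i+1}(u)=g_i(u)+4\!\int\!\psi(g_i(v))\,\bar K(\epsilon u,\epsilon v)\,d\nu_A(v)-4\!\int\!\psi(-g_i(v))\,\bar K(\epsilon u,\epsilon v)\,d\nu_B(v).
$$

Define $\bar\theta_i^-$ in the same way as $\bar\theta_i$, with $B$ in place of $A$. We show by induction that $\bar\theta_i^-\le(1-\gamma)\bar\theta_i$. Suppose this holds at time $i$, and put $r:=k_0\epsilon(\bar\theta_i-\bar\theta_i^-)\ge k_0\epsilon\gamma\bar\theta_i$. Summing the updates and using (10),
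$$
|g_i(u)-ru|\le\gamma^2k_0\epsilon\,\bar\theta_i\,u\le\gamma ru .
$$
By (7) and $\nu_A\ge\nu_0$, the next increment of $\bar\theta^-$ is at most $1-\gamma$ times that of $\bar\theta$. This completes the induction.

The last display also gives both stated bounds on $\bar h_i$. The increments of $\bar\theta_i$ are positive. If $\bar\theta_i$ were bounded, the margins on $A$ would be bounded, and the increments would be bounded below, a contradiction. ∎

### A.4 An invariant for the sample path

The next lemma is deterministic. Fix $\nu_A$, its population path, and a time $T$. Consider any sample consisting of labeled points from $A\cup B\cup Z$. Suppose that $(h_i)$ satisfies items 2 and 3 of Lemma A.1, and that
$$
\Delta:=\|h_T-\bar h_T\|+\sum_{i<t}\|\zeta_i\|\le1 .
$$
For $i\ge T$, define
$$
P_i:=4\,\widehat{\mathbb E}\big[\mathbf 1_A|x_1|\psi(yh_i)\big],\qquad
Q_i:=4\,\widehat{\mathbb E}\big[\mathbf 1_{A\cup Z}\,\psi(yh_i)\,yh_i^{\rm e}\big],\qquad
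\theta_i:=\bar\theta_T+\sum_{T\le k<i}P_k .
$$
Given $\delta>0$, call time $i$ *trapped* if the following hold for all $u\in[0,\epsilon]$ and $z\in S$.

- **(T1)** $h_i^{\rm o}(u,z)\ge\kappa\theta_iu/2-\Delta$.
- **(T2)** $h_i^{\rm o}(u,z)\le1+C_0\theta_iu+C_0\int\min\{1,u/\|z-z'\|\}\,d\vartheta_i(z')$, for some measure $\vartheta_i$ on $S$ of mass at most $\theta_i$ that does not depend on $(u,z)$.
- **(T3)** $\|h_i^{\rm e}\|\le\delta\theta_i$.
- **(T4)** $yh_i(x)\le-\kappa_B\theta_i$ on all of $B$.

Here $C_0$ is the larger of $2k_0$ and the constant in item 1 of Lemma A.3.

**Lemma A.7.** *There is $\delta_0\in(0,1]$, depending only on $d,\kappa,u_B$, such that the following holds for every $\delta\le\delta_0$ and every sufficiently large $T$. If each trapped time $i\in[T,t)$ satisfies*
$$
\psi(-\kappa_B\theta_i)\le\frac{\delta^2}{16}P_i\qquad\text{and}\qquad Q_i\le\frac{\delta^2}4\theta_iP_i,\tag{11}
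$$
*then every time in $[T,t]$ is trapped. The threshold for $T$ does not depend on the sample.*

*Proof.* Let $i\in[T,t]$, and suppose every $k\in[T,i)$ is trapped. Take $T$ so large that $\psi(-r)$ is nonincreasing for $r\ge\kappa_B\bar\theta_T$. By (T4) and (11),
$$
N_k:=4\,\widehat{\mathbb E}[\mathbf 1_B\,\psi(yh_k)]\le\delta^2P_k/4 .
$$

**Odd part.** Up to an error of norm at most $\Delta$,
$$
h_i^{\rm o}=\bar h_T+4\sum_{T\le k<i}\widehat{\mathbb E}\big[\psi(yh_k)\,yK^{\rm o}(\cdot,x)\big].
$$
For $x=(x_1,z')$, the function $yK^{\rm o}(\cdot,x)$ equals $K^{\rm o}(\cdot,(|x_1|,z'))$ on $A$, its negative on $B$, and zero on $Z$. Lemmas A.3 and A.6 give
$$
h_i^{\rm o}(u,z)\ge\kappa\bar\theta_Tu+\frac u8\sum_kP_k-C_0u\sum_kN_k-\Delta\ge(\kappa-C_0\delta^2)\,\theta_iu-\Delta .
$$
This is (T1) when $C_0\delta_0^2\le\kappa/2$.

For (T2), discard the contributions from $B$, which are nonpositive, and use the upper bounds in the same two lemmas. The measure $\vartheta_i$ puts weight $\frac4n|x_1|\sum_k\psi(yh_k(x))$ at $z'$ for each sample point $(x_1,z')$ in $A$.

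**Even part.** Since $\|h_k^{\rm e}\|\le\theta_k$,
$$
\begin{aligned}
\|h_{k+1}^{\rm e}\|^2-\|h_k^{\rm e}\|^2&\le2Q_k+2\theta_kN_k+2\theta_k\|\zeta_k\|+\|h_{k+1}-h_k\|^2\\
&\le\delta^2\theta_kP_k+2\theta_k\|\zeta_k\|+\|h_{k+1}-h_k\|^2 .
\end{aligned}
$$
Now $\|h_T^{\rm e}\|\le1$, because $\bar h_T$ is odd, and $\sum_k\theta_kP_k\le\theta_i^2/2$. Therefore
$$
\|h_i^{\rm e}\|^2\le\delta^2\theta_i^2/2+2\theta_i+C\le\delta^2\theta_i^2
$$
once $\bar\theta_T$ is large. This is (T3).

**Margins on $B$.** By (T1) and (T3), we have $yh_i\le-2\kappa_B\theta_i+1+\delta\theta_i$ on $B$. This gives (T4) when $\delta_0\le\kappa_B/2$ and $\bar\theta_T\ge2/\kappa_B$. ∎

### A.5 Proof of the lower bound

*Proof of Theorem 1.1, part 2.* Take $w>0$ as small as desired. Let $\nu_A:=\nu_0+c_0\chi_\infty$, with $c_0>0$ chosen to make the mass $1-b-w$, and let $\mu:=\mu[\nu_A]$. Fix $\delta:=\delta_0$ and a large $T$, and then let $n\to\infty$. By Lemma A.1, $\Delta\le\tau_n$.

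We verify (11) at a trapped time $i$. All estimates are uniform in $i$.

**Step 1: the network is bounded on half of $Z$.** Put $\ell_Z(r):=(\ell(r)+\ell(-r))/2$. By properness, this even function is strictly increasing in $|r|$. By (T4) and Lemmas A.1 and A.2,
$$
b\,\ell(-\kappa_B\bar\theta_T)+w\int\ell_Z(h_i(0,z))\,d\omega\le\mathcal R(h_i)\le\mathcal R(\bar h_T)+\tau_n .
$$
By Lemma A.6 and dominated convergence, $\mathcal R(\bar h_T)\to b\,\ell(-\infty)+w\,\ell(0)$ as $T\to\infty$. Hence $\int(\ell_Z(h_i(0,z))-\ell(0))\,d\omega$ is arbitrarily small for large $T$ and then large $n$. Markov's inequality gives
$$
\omega\{z:|h_i(0,z)|\le1\}\ge1/2.\tag{12}
$$

**Step 2: one layer keeps pushing.** Let $j:=\lceil\log_2\theta_i\rceil$ and $u:=\epsilon2^{-j}$. Then $u\theta_i\le1$. Also $j=O(\ln n)$, since $\theta_i\le\bar\theta_T+4t$.

By (T1), (T2) and (3), we have $\int|h_i^{\rm o}(u,z)|\,d\omega\le C$. By (T3) and item 3 of Lemma A.3, we have $\int|h_i^{\rm e}(u,z)-h_i(0,z)|\,d\omega\le C$. Together with (12), Markov's inequality shows that $|h_i(\pm u,z)|\le C$ on a set of $\omega$-measure at least $1/4$. Thus
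$$
\mathbb E\big[\mathbf 1_A\,\mathbf 1[|x_1|=u]\,\psi(yh_i)\big]\ge c\lambda_j,
$$
where $c$ does not depend on $T$.

Apply Lemma A.2 to the $O(\ln n)$ possible layers. Since $\lambda_j\ge j^{-2}$ is much larger than $\tau_n$, the same bound holds on the sample with $c/2$ in place of $c$. Consequently,
$$
P_i\ge c\,2^{-j}\lambda_j,\qquad\theta_iP_i\ge c/\ln^2n.\tag{13}
$$
By Lemma A.4, $\psi(-\kappa_B\theta_i)\le\psi(-\kappa_B2^{j-1})=o(2^{-j}\lambda_j)$. Since $j\ge\log_2\bar\theta_T$, the first inequality in (11) holds for large $T$.

**Step 3: the even part is not amplified.** On $A\cup Z$, write $r_{\rm o}:=\max\{yh_i^{\rm o},0\}$ and $r_{\rm e}:=yh_i^{\rm e}$. By (T1), $|yh_i-(r_{\rm o}+r_{\rm e})|\le\Delta$. If $r_{\rm e}>M$, then $yh_i\ge r_{\rm e}-1$, so $\psi(yh_i)r_{\rm e}\le C/M$ by (L1). In all cases, therefore,
$$
\psi(yh_i)\,r_{\rm e}\le\psi(r_{\rm o}+r_{\rm e})\,[r_{\rm e}]_M+M\Delta+C/M .
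$$
The first term on the right is $CM$-Lipschitz in $(h_i(x),h_i(\sigma x))$, so Lemma A.2 applies to it. The symmetry $(x,y)\mapsto(\sigma x,-y)$ preserves $r_{\rm o}$ and negates $r_{\rm e}$. The population mean of this term over $A\cup Z$ is thus
$$
\tfrac12\,\mathbb E\Big[\mathbf 1_{A\cup Z}\big(\psi(r_{\rm o}+r_{\rm e})-\psi(r_{\rm o}-r_{\rm e})\big)[r_{\rm e}]_M\Big],
$$
which is nonpositive by (2). Hence $Q_i\le C/\ln^3n+\tau_n$. By (13), the second inequality in (11) holds for large $n$.

**Conclusion.** By Lemma A.7, every time in $[T,t]$ is trapped. At these times, $yf_i\le-\kappa_B\bar\theta_T+\tau_n$ on $B$. For $1\le i<T$, Lemmas A.1 and A.6 give $yf_i\le-\kappa\bar\theta_1u_B+\tau_n$ on $B$.

So for large $n$, each of $f_1,\dots,f_t$ misclassifies all of $B$. This set has mass $b$ and deterministic labels, so $\mathcal E_{\rm z}(f_i)\ge b$.

For $i\ge T$, we also have $\mathcal E_{\rm c}(f_i)\ge b\,q(\kappa_B\bar\theta_T-1)$. The argument applies to every large $T$ with the same $\mu$. Letting $T\to\infty$ proves the claim about calibration. ∎

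## B Proof of Theorem 1.3

The last sentence of the theorem follows from the note at the end of Section A.2. It remains to construct the distribution.

**Choice of parameters.** Take $\nu_0$ finitely supported in Lemma A.5, and fix $\epsilon,\kappa,\kappa_B$ as before. Choose $\delta\le\delta_0$ and a power of two $v_*\le1$ such that, with $u_*:=\epsilon v_*$,
$$
8C_0u_*+\delta\le\frac{\kappa_B}{2\Lambda}.
$$
Obtain $\nu_A$ from $\nu_0$ by adding an atom at $v_*$, with mass $\lambda>0$ chosen so that $w=0$. Let $u_A:=\epsilon\min\operatorname{supp}\nu_A>0$, and let $\bar h_i$ be the population path of $\mu[\nu_A]$.

By (1) and Lemma A.6, we can choose $T$ large enough for Lemma A.7 and such that every $\theta\ge\bar\theta_T$ satisfies
$$
\frac{\kappa\theta u_A}2\ge1,\qquad\frac{\kappa_B\theta}{2\Lambda}\ge2,\qquad\psi(-\kappa_B\theta)\le\frac{\delta^2\lambda u_*}{16}\,\psi(\kappa_B\theta/\Lambda).\tag{14}
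$$

**Discretization.** Round $z$ to a finite net of $S$. This replaces $\omega$ by a measure $\omega'$, and $\mu[\nu_A]$ by a finitely supported noiseless distribution $\mu$ with the same reflection symmetry. A fine enough net has two properties.

- For $i\le T$, the population path of $\mu$ is within $\min\{1,\kappa\bar\theta_1u_B\}/2$ of $\bar h_i$ in $\mathcal H$. This follows by induction on $i$, since $x\mapsto K_x$ is uniformly continuous and $\psi$ is bounded and Lipschitz.
- For every $z'\in S$, we have $\int\min\{1,u_*/\|z-z'\|\}\,d\omega'(z)\le3u_*$. This follows from (3), since the integrand is $(1/u_*)$-Lipschitz.

Train on samples from $\mu$. Almost surely, for large $n$, Lemma A.1 gives $\Delta\le1$, and each atom has empirical mass $1+o(1)$ times its true mass. We verify (11) at a trapped time $i$. By (T1) and (14), $yh_i^{\rm o}\ge0$ on $A$.

**First inequality.** By (T2), $\int h_i^{\rm o}(u_*,z)\,d\omega'\le1+4C_0u_*\theta_i$. By Markov's inequality, (T3) and (14), on a set of $\omega'$-measure at least $1/2$,
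$$
|h_i(\pm u_*,z)|\le2+(8C_0u_*+\delta)\,\theta_i\le\kappa_B\theta_i/\Lambda .
$$
The corresponding atoms have empirical mass at least $\lambda/4$. By (2), $P_i\ge\lambda u_*\psi(\kappa_B\theta_i/\Lambda)$. The first inequality in (11) now follows from (14).

**Second inequality.** Group the atoms of $A$ into reflected pairs. The two margins in a pair are $r_{\rm o}+r_{\rm e}$ and $r_{\rm o}-r_{\rm e}$, where $r_{\rm o}\ge0$ and $0\le r_{\rm e}\le\theta_i$. Let $p_+$ and $p_-$ be the respective empirical masses. The true masses are equal, so $p_-=(1+o(1))p_+$. By (2), the pair contributes
$$
4\big(p_+\psi(r_{\rm o}+r_{\rm e})-p_-\psi(r_{\rm o}-r_{\rm e})\big)r_{\rm e}\le4\,|p_+-p_-|\,\psi(r_{\rm o}+r_{\rm e})\,\theta_i
$$
to $Q_i$. Summing over pairs gives $Q_i\le o(1)\,\theta_iP_i/u_A$, uniformly in $i$. So the second inequality in (11) holds for large $n$.

**Conclusion.** By Lemmas A.7 and A.1, $f_i$ misclassifies all of $B$ for $T\le i\le t$. For $1\le i<T$, the choice of net and Lemmas A.1 and A.6 give $yf_i\le-\kappa\bar\theta_1u_B/2+\tau_n<0$ on $B$. Since $B$ has mass $b$, the theorem follows. ∎
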